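# Shortest Provenance Polynomials over Fully Idempotent Semirings: The Price of Role Inclusions in OBDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ontology-based data access (OBDA), a provenance polynomial records which tuples, mappings and axioms yield an answer. Calvanese et al. (IJCAI 2019) keep it finite by using fully idempotent semirings. They state that, if each axiom has its own label, the provenance of an instance query is computable in time polynomial in the input and the output. We show that this bound cannot be achieved once redundant monomials are not counted. Unless P = NP, for every fully idempotent semiring with 0 ≠ 1, no algorithm computes the provenance of DL-Lite$_R$ instance queries as a sum of monomials in time polynomial in the input and the shortest such sum. The same construction shows that, unless P = NP, the justifications of a DL-Lite$_R$ subsumption cannot be listed in output-polynomial time, contrary to a published polynomial-delay claim. We also give a matching algorithm for satisfiable, uniquely labelled instances whose virtual assertions are given. It is output-polynomial up to a factor $2^r$, where $r$ is at most the number of role inclusions. Under the Exponential Time Hypothesis, a factor $2^{o(r)}$ is impossible.

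## 1 Introduction

An OBDA system answers queries over a database by means of mappings and an ontology. To explain its answers, Calvanese et al. [2019] attach labels to tuples, mappings and axioms, and combine them in a provenance semiring [Green et al., 2007]. Each derivation of an answer contributes a monomial. Since cyclic axioms may produce infinitely many monomials, they compute provenance over *fully idempotent* semirings, where $p+p=p$ and $p\times p=p$ for every $p$.

Their tractability result for this task, Lemma 2, concerns instance queries over DL-Lite$_R$ ontologies [Calvanese et al., 2007] with uniquely labelled axioms. It states that the provenance can be computed in time polynomial in the input and in the polynomial itself. They refer for the argument to polynomial-delay methods for listing justifications, that is, minimal sets of axioms with a given consequence [Peñaloza and Sertkaya, 2017].

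The strength of such a bound depends on which monomials are counted. Every fully idempotent semiring satisfies $x+y=(x+y)^2=x+y+xy$, so the list of entailed monomials can be exponentially longer than an equal polynomial. Role inclusions add a less obvious kind of redundancy.

**Example 1.** Suppose that the mappings produce $\mathsf{writesWith}(\mathsf{ann},\mathsf{bob})$ with annotation $m$, and that the annotated axioms are

$$
\begin{array}{ll}
(\mathsf{writesWith}\sqsubseteq\mathsf{worksWith},\,x), & (\exists\mathsf{worksWith}\sqsubseteq\mathsf{TeamMember},\,y),\\
(\exists\mathsf{writesWith}\sqsubseteq\exists\mathsf{writesWith}^-,\,u), & (\exists\mathsf{worksWith}^-\sqsubseteq\exists\mathsf{worksWith},\,w).
\end{array}
$$

The provenance of $\mathsf{TeamMember}(\mathsf{ann})$ is $mxy+muxwy$. The first derivation applies the role inclusion to the domains of the roles, and the second applies it to their ranges. Neither visits a concept twice. Yet the second uses all axioms of the first, and it is redundant over monotone Boolean functions. ◁

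We determine the cost of this double use of role inclusions. For every fully idempotent semiring with $0\neq1$, we prove the following about uniquely labelled instances.

*(i)* Unless P = NP, the provenance of an instance query cannot be computed as a sum of monomials in time polynomial in the input and the shortest such sum (Theorem 1).

*(ii)* If the instance is satisfiable and its virtual assertions are given, this becomes possible with an extra factor $2^r$, where $r$ counts the role inclusions that can be used in both ways (Theorem 2). Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor.

If Lemma 2 of Calvanese et al. is read as measuring the shortest sum, then *(i)* refutes it unless P = NP. If it is read as measuring the unsimplified list of monomials, then *(i)* does not contradict it, but shows that it cannot be strengthened to the shortest sum.

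The construction also matters outside provenance. Peñaloza and Sertkaya [2010a] state that justifications can be listed with polynomial delay in DL-Lite$^{\mathcal H}_{core}$, DL-Lite$^{\mathcal H}_{krom}$ and DL-Lite$^{\mathcal{HN}}_{horn}$. Our ontologies belong to all three logics, and to OWL 2 QL. For them, even output-polynomial listing implies P = NP (Corollary 1).

All proofs are in the appendix.

## 2 Basic Definitions

All semirings $\mathbb K=(K,+,\times,0,1)$ are commutative and have $0\ne1$. We call $\mathbb K$ *fully idempotent* if $b+b=b\times b=b$ for all $b\in K$, and *absorptive* if $1+b=1$ for all $b\in K$. In both cases, setting $b\le b'$ iff $b+b'=b'$ gives a partial order for which both operations are monotone.

A polynomial is *expanded* if it is a sum of monomials. Two polynomials are *equal over* $\mathbb K$ if they agree under every valuation of their variables in $K$. This covers equality modulo the two idempotency laws alone, and also equivalence of monotone Boolean formulas. We identify a finite set of variables with its product.

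**Annotated OBDA.** We follow Calvanese et al. [2019]. A *role* is a role name $R$ or its inverse $R^-$, with $(R^-)^-=R$. A *basic concept* is a concept name or $\exists S$ for a role $S$. *Positive inclusions* have the form $B\sqsubseteq B'$ for basic concepts or $S\sqsubseteq S'$ for roles. *Negative inclusions* have a negated right-hand side.

An OBDA instance consists of an ontology $\mathcal O$ of annotated inclusions, annotated mappings $\mathcal M$, and annotated data $\mathcal D$. The last two matter only through the set $\mathcal M(\mathcal D)$ of *virtual assertions*. These are concept and role assertions, each annotated with the product of the labels of the mapping and the tuples that produce it.

An interpretation assigns to each concept name a set of pairs $(d,m)$ and to each role name a set of triples $(d,d',m)$. Here $d,d'$ are domain elements and $m$ is a monomial. Inversion swaps $d$ and $d'$, the constructor $\exists$ drops $d'$, and negation is complement. The inclusion $(B\sqsubseteq C,x)$ holds if $(d,m)\in B$ implies $(d,m\times x)\in C$, and similarly for roles. A *model* satisfies all inclusions and virtual assertions.

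An instance is *uniquely labelled* if each axiom is annotated with a variable that occurs nowhere else. From now on, instances are satisfiable and uniquely labelled. We regard $\mathcal M(\mathcal D)$ as part of the input, since evaluating mappings is NP-hard by itself. The size of the input is $\sigma$, and $|\mathcal O|$ is the number of axioms.

**Instance Queries.** An *instance query* has the form $\exists z.A(a,z)$, for a concept name $A$ and an individual $a$. A monomial $m$ is *entailed* if $(a,m)\in A$ in every model.

The *derivation graph* $G$ is a directed multigraph whose vertices are the basic concepts, a source $s$ and a sink $t$. It has the following edges:

- $s\to A'$, $s\to\exists R$ or $s\to\exists R^-$, labelled $m$, for each virtual assertion $(A'(a),m)$, $(R(a,b),m)$ or $(R(b,a),m)$, respectively;
- $B\to B'$, labelled $x$, for each positive inclusion $(B\sqsubseteq B',x)$;
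- both $\exists S\to\exists S'$ and $\exists S^-\to\exists S'^-$, labelled $x$, for each positive inclusion $(S\sqsubseteq S',x)$;
- an unlabelled edge $A\to t$.

A *derivation* is a walk from $s$ to $t$, possibly with repeated vertices. The *support* of a walk is the set of variables in its labels. By "a support" we mean the support of a derivation.

**Lemma 1.** *A monomial is entailed iff it is the product of the labels along a derivation.*

The *provenance* of the query is the sum of the entailed monomials. Over a fully idempotent semiring, it is therefore the finite sum of all supports.

**Reasoning Problem.** To *compute the provenance over* $\mathbb K$ is to return any expanded polynomial equal to it over $\mathbb K$. Let $N$ be the least number of monomials in such a polynomial.

A support is *minimal* if it properly includes no other support. It is *$x$-minimal* if it is minimal among the supports that contain $x$. The *essential* supports are the minimal ones if $\mathbb K$ is absorptive, and otherwise those that are $x$-minimal for some $x$.

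**Lemma 2.** *Let $\mathbb K$ be fully idempotent. The sum of the essential supports equals the provenance over $\mathbb K$. In every expanded polynomial with this property, each essential support is the variable set of some monomial.*

Thus $N$ is the number of essential supports. We claim no novelty for this normal form; see Chajda and Länger [2018] for canonical forms in these semirings.

## 3 Hardness of Computing the Provenance

We proceed in two parts. First, we translate a propositional formula into an instance that has a few known minimal supports, and a further one exactly when the formula is satisfiable. Then we show that unsatisfiable formulas give a short provenance over every fully idempotent semiring.

**Part 1: Construction.** Let $\varphi$ be a CNF formula with $n\geq1$ clauses of one to three literals. We assume that no clause mentions a propositional variable twice, and that each propositional variable occurs with both signs and at most three times in total.

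A *conflict* is a pair of occurrences of complementary literals. The one in the clause of smaller index is *early*, and the other is *late*. Number the conflicts $1,\dots,k$. Each occurrence is in one or two conflicts, so $1\le k\le3n$.

We use concept names $A_0,A$ and role names $C_0,\dots,C_{n+2}$ and $U_j,V_j,W_j$ for $1\le j\le k$. Write $c_i$ for $\exists C_i$ and $\bar c_i$ for $\exists C_i^-$, and likewise $u_j,\bar u_j,v_j,\bar v_j,w_j,\bar w_j$. One tuple and one mapping produce the only virtual assertion, $A_0(a)$. The query is $\exists z.A(a,z)$.

The ontology $\mathcal O_\varphi$ contains the following axioms, each with its own variable. A chain abbreviates the inclusions between its consecutive members.

$$C_{n+2}\sqsubseteq C_{n+1}\sqsubseteq\dots\sqsubseteq C_0 \tag{1}$$

$$U_j\sqsubseteq V_j\sqsubseteq W_j\qquad(1\le j\le k) \tag{2}$$

$$A_0\sqsubseteq\bar c_{n+2},\qquad \bar c_0\sqsubseteq c_0,\qquad c_{n+2}\sqsubseteq A \tag{3}$$

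$$c_0\sqsubseteq\bar u_1\sqsubseteq\dots\sqsubseteq\bar u_k\sqsubseteq c_1 \tag{4}$$

$$c_{n+1}\sqsubseteq\bar w_1\sqsubseteq\dots\sqsubseteq\bar w_k\sqsubseteq c_{n+2} \tag{5}$$

Let $e_j$ be the label of $U_j\sqsubseteq V_j$ and $\ell_j$ the label of $V_j\sqsubseteq W_j$.

In addition, each literal occurrence $o$ in clause $i$ has a *route*. This is the sequence consisting of

- the vertex $c_i$,
- then $v_j,w_j$ for each conflict $j$ in which $o$ is late,
- then $u_j,v_j$ for each conflict $j$ in which $o$ is early,
- and finally $c_{i+1}$.

The steps $u_j\to v_j$ and $v_j\to w_j$ are edges of $G$ by (2). For every other step of a route, we add the corresponding concept inclusion with a fresh label. This completes $\mathcal O_\varphi$, which has $O(n)$ axioms. The two routes of conflict $j$ cross at $v_j$. The early route uses $e_j$ and the late route uses $\ell_j$.

The second edges of (2) create, for each conflict $j$, a *shortcut*

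$$c_0\to\bar u_1\to\dots\to\bar u_j\xrightarrow{e_j}\bar v_j\xrightarrow{\ell_j}\bar w_j\to\dots\to\bar w_k\to c_{n+2}.$$

Every derivation begins with the *prologue* $s,A_0,\bar c_{n+2},\dots,\bar c_0,c_0$ and ends with the *epilogue* $c_{n+2},A,t$. Let $J_j$ be the support of the derivation made of the prologue, shortcut $j$ and the epilogue. Put $J=J_1+\dots+J_k$.

**Example 2.** Let $\varphi=(\alpha\vee\beta)\wedge(\neg\alpha\vee\neg\beta)$, with conflict 1 on $\alpha$ and conflict 2 on $\beta$. The routes are $c_1,u_j,v_j,c_2$ and $c_2,v_j,w_j,c_3$, for $j=1,2$. The derivation through the routes of $\alpha$ and $\neg\beta$ uses $e_1$ and $\ell_2$, and its support includes neither $J_1$ nor $J_2$. A derivation can also switch routes by following $c_1,u_1,v_1,w_1,c_3$. It then uses both $e_1$ and $\ell_1$, and its support includes $J_1$. ◁

**Lemma 3.** *The formula $\varphi$ is satisfiable iff some support includes none of $J_1,\dots,J_k$.*

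**Part 2: Collapse.** Lemma 3 suffices for absorptive semirings. In the other semirings, a support may remain essential although it properly includes some $J_j$. The chain (1) deals with this case. Its labels occur in every prologue, so a derivation can use the *back edges* $c_{i+1}\to c_i$ without enlarging its support.

Call $c_0,\dots,c_{n+2}$ the *junctions*. A *hop* is a nonempty walk from a junction to a junction with no junction in between. Let $H$ be the sum of the distinct supports of hops.

**Lemma 4.** *The polynomial $H$ has $O(n)$ monomials. If $\varphi$ is unsatisfiable, then the provenance equals $J\times H$ over every fully idempotent semiring.*

Hence $N=O(n^2)$ for unsatisfiable formulas, which leads to the main result.

**Theorem 1.** *Let $\mathbb K$ be a fully idempotent semiring with $0\ne1$. Consider computing the provenance over $\mathbb K$ of instance queries on uniquely labelled DL-Lite$_R$ instances.*

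1. *Unless P = NP, this cannot be done in time $(\sigma+N)^{O(1)}$.*
2. *Under ETH, it cannot be done in time $2^{o(|\mathcal O|)}(\sigma+N)^{O(1)}$.*

*Both statements hold for instances with one tuple, one mapping, no negative inclusions, and role inclusions only between role names.*

The theorem does not require the algorithm to return the shortest polynomial. It only requires the running time to be bounded in terms of that polynomial.

For ontologies without annotations we obtain the following. Every axiom may be removed individually: the result needs neither a fixed background ontology nor groups of axioms.

**Corollary 1.** *For DL-Lite$_R$ ontologies without negative inclusions, it is coNP-complete to decide whether a given list of justifications of a subsumption between concept names is complete. Unless P = NP, these justifications cannot be listed in output-polynomial time.*

Calvanese et al. also ask about numerical uses of provenance, and the construction limits two approaches to them. The first uses absorptive semirings whose product is not idempotent, such as the tropical and Viterbi semirings. There we say that a polynomial equals the provenance if, under every valuation, its value is the least upper bound of the values of the entailed monomials. The second computes probabilities by compiling the Boolean provenance into an ordered binary decision diagram (OBDD) or, more generally, a d-DNNF circuit [Darwiche and Marquis, 2002].

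**Corollary 2.** *Theorem 1 also holds for every absorptive semiring with $0\neq1$. Moreover, unless P = NP, a d-DNNF for the Boolean provenance of an instance query cannot be computed in time polynomial in $\sigma$ and the size of its smallest OBDD.*

## 4 Computing the Shortest Polynomial

We now show that role inclusions are the only obstacle over fully idempotent semirings. Delete from $G$ all edges that lie on no derivation. A role inclusion is *two-sided* if both of its edges remain, and $r$ is the number of two-sided inclusions. We have $r=0$ if $\mathcal O$ has no role inclusions. We also have $r=0$ if $\mathcal O$ has no inverse roles, because then no vertex $\exists R^-$ reaches $t$.

An edge is *private* if it is the only remaining edge of an axiom. We identify it with its label, and write $\Pi$ for the set of private edges. A *context* consists of the variables of one edge leaving $s$, together with any set of labels of two-sided inclusions. There are at most $2^r\sigma$ contexts, and $X\setminus\Pi$ is a context for every support $X$.

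For a set $X$ of variables, $G[X]$ keeps the edges whose variables all lie in $X$. For a context $F$, define a graph $\Gamma_F$ on $\Pi\cup\{s,t\}$. It has an arc from $g\ne t$ to $h\ne s$ if $G[F]$ has a possibly empty path from the head of $g$ to the tail of $h$. Here $s$ is its own head and $t$ is its own tail.

We need three notions for a set $Y\subseteq\Pi$. All walks below are in $\Gamma_F$, and an $s$–$t$ walk is *within* $Y$ if its inner vertices lie in $Y$.

- $Y$ is *closed* if each of its members lies on an $s$–$t$ walk within $Y$.
- $Y$ is *$g$-prime*, for $g\in\Pi$, if it is minimal such that some $s$–$t$ walk within $Y$ visits $g$. It is *prime* if it is $g$-prime for some $g$.
- For closed $Y$, a vertex of $\Pi\setminus Y$ is an *entry* if it has an arc from $Y\cup\{s\}$, and an *exit* if it has an arc to $Y\cup\{t\}$. An *ear* of $Y$ is an inclusion-minimal vertex set of a path in $\Pi\setminus Y$ from an entry to an exit.

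Prime sets and $\emptyset$ are closed, and so are unions of closed sets. The next two lemmas let us build all prime sets without generating many useless candidates.

**Lemma 5.** *The ears of a closed set can be listed with polynomial delay.*

**Lemma 6.** *Let $\mathbb K$ be fully idempotent and not absorptive, and fix a context $F$.*

1. *There are at most $N$ prime sets, and each closed set has at most $N$ ears.*
2. *Each prime set has the form $Y_1\cup Y_2\cup E$, where each $Y_i$ is empty or a smaller prime set, and $E$ is an ear of $Y_1\cup Y_2$.*
3. *Each essential support $X$ with $X\setminus\Pi=F$ has the form $F\cup Y_1\cup Y_2$, where each $Y_i$ is empty or prime.*

**Algorithm 1** (ShortestProv)

```
Input:  an instance with its virtual assertions, and an instance query
Output: the shortest expanded provenance over K

 1  Result := ∅
 2  for all contexts F do
 3     if K is absorptive then
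 4        Cand := {∅} if Γ_F has the arc s → t, else the set of ears of ∅
 5     else
 6        L := {∅}
 7        while some pair (Y1, Y2) ∈ L × L is unprocessed do
 8           mark it as processed
 9           for all ears E of Y1 ∪ Y2 do
10              if Y1 ∪ Y2 ∪ E is prime then add it to L
11        Cand := { Y1 ∪ Y2 | Y1, Y2 ∈ L }
12     for all Y ∈ Cand do
13        if F ∪ Y is an essential support then add it to Result
14  return the sum of Result
```

**Theorem 2.** *Let $\mathbb K$ be a fully idempotent semiring with $0\ne1$. Given a satisfiable, uniquely labelled DL-Lite$_R$ instance, its virtual assertions and an instance query, Algorithm 1 returns the shortest expanded provenance over $\mathbb K$ in time $2^r(N+1)^3\sigma^{O(1)}$.*

Since $r\le|\mathcal O|$, Theorem 1 excludes a factor $2^{o(r)}$ under ETH. It also locates the boundary of tractability.

**Corollary 3.** *In the setting of Theorem 2, time $(\sigma+N)^{O(1)}$ suffices when $r=O(\log\sigma)$. Under ETH, it does not suffice for the instances with $r\le f(\sigma)$, for any $f$ with $f(\sigma)/\log\sigma\to\infty$.*

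## 5 Conclusions and Discussion

Unless P = NP, unique labels do not make the shortest provenance of an instance query computable in output-polynomial time. Under ETH, the necessary overhead is $2^{\Theta(r)}$ for every fully idempotent semiring with $0\ne1$. This limits the optimizations that Calvanese et al. [2019] call for after their experiments.

The closest lower bounds we know exclude output-polynomial listing of justifications in DL-Lite$_{bool}$ and in $\mathcal{EL}$ [Peñaloza and Sertkaya, 2010a; 2010b]. Both logics have conjunction, whereas every inference in our ontologies has a single premise. Bourgaux et al. [2026] relate Boolean provenance to justifications, and stress that the why-provenance semiring is not multiplicatively idempotent. That semiring keeps every support. Lemma 4 needs $H\times H=H$ for a sum $H$, so our lower bound does not apply to it. Nor does our bound apply when arbitrary circuits are allowed as output.

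Several ingredients are classical. Hiding a satisfying assignment behind a short list of known solutions goes back to Lawler et al. [1980]. Choosing one route per clause comes from paths with forbidden pairs [Gabow et al., 1976]. Lemma 5 is the usual backtracking for chordless paths [Uno and Satoh, 2014]. For $r=0$ and one assertion, the $x$-minimal supports are closely related to the two-pair path conjunctions that Boros et al. [2004] list with polynomial delay. The new step in the lower bound is to let the second edge of each role inclusion enforce the forbidden pairs and supply the back edges.

Our derivation graphs have cycles, and we leave open whether hardness persists for acyclic ones. We also do not know whether the base 2 in Theorem 2 is optimal.

## References

- [Boros et al., 2004] E. Boros, K. Elbassioni, V. Gurvich, L. Khachiyan, K. Makino. Generating paths and cuts in multi-pole (di)graphs. *MFCS*, 2004.
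- [Bourgaux et al., 2026] C. Bourgaux, A. Ozaki, R. Peñaloza. Semiring provenance for lightweight description logics. *JAIR* 87, 2026.
- [Calvanese et al., 2007] D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. *J. Automated Reasoning* 39(3), 2007.
- [Calvanese et al., 2019] D. Calvanese, D. Lanti, A. Ozaki, R. Peñaloza, G. Xiao. Enriching ontology-based data access with provenance. *IJCAI*, 2019. Extended version: arXiv:1906.00179.
- [Chajda and Länger, 2018] I. Chajda, H. Länger. The variety of commutative additively and multiplicatively idempotent semirings. *Semigroup Forum* 96, 2018.
- [Darwiche and Marquis, 2002] A. Darwiche, P. Marquis. A knowledge compilation map. *JAIR* 17, 2002.
- [Gabow et al., 1976] H. Gabow, S. Maheshwari, L. Osterweil. On two problems in the generation of program test paths. *IEEE Trans. Software Engineering* 2(3), 1976.
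- [Green et al., 2007] T. Green, G. Karvounarakis, V. Tannen. Provenance semirings. *PODS*, 2007.
- [Impagliazzo et al., 2001] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63(4), 2001.
- [Lawler et al., 1980] E. Lawler, J. K. Lenstra, A. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM J. Computing* 9(3), 1980.
- [Peñaloza and Sertkaya, 2010a] R. Peñaloza, B. Sertkaya. Complexity of axiom pinpointing in the DL-Lite family of description logics. *ECAI*, 2010.
- [Peñaloza and Sertkaya, 2010b] R. Peñaloza, B. Sertkaya. On the complexity of axiom pinpointing in the EL family of description logics. *KR*, 2010.
- [Peñaloza and Sertkaya, 2017] R. Peñaloza, B. Sertkaya. Understanding the complexity of axiom pinpointing in lightweight description logics. *Artificial Intelligence* 250, 2017.
- [Tovey, 1984] C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8(1), 1984.
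- [Uno and Satoh, 2014] T. Uno, H. Satoh. An efficient algorithm for enumerating chordless cycles and chordless paths. *Discovery Science*, 2014.

## A Proofs for Section 2

**Proof of Lemma 1.** By induction on its length, a walk from $s$ to a basic concept $B$ with product $m$ forces $(a,m)\in B$ in every model.

For the converse, start from the virtual assertions and apply each positive inclusion once to each fact that it matches, including derived facts. Use a fresh successor whenever the right-hand side is $\exists S$. The resulting interpretation satisfies the positive inclusions, and it maps into every model by a map that preserves individuals and annotated facts. A violation of a negative inclusion would carry over along this map. Since the instance is satisfiable, the interpretation is a model.

Consider how a fact $(a,m)\in B$ arises in it. It may come from an assertion about $a$, from a concept inclusion applied at $a$, or from a role inclusion applied to a triple with $a$ in its first or second position. A concept inclusion applied elsewhere cannot produce it, because successors are fresh. Each case corresponds to an edge of $G$. By induction, $m$ is the product along a walk from $s$ to $B$. □

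Ignoring annotations, the same proof shows that an ontology of positive inclusions entails $A_0\sqsubseteq A$ iff its graph has a path from $A_0$ to $A$.

**Proof of Lemma 2.** Let $p$ be the sum of the essential supports. For the first claim it suffices to show $M\le p$ for each support $M$. If $\mathbb K$ is absorptive, $M$ includes a minimal support $X$, and $M\le X\le p$. Otherwise, choose for each $x\in M$ an $x$-minimal support inside $M$. Their product equals $M$. As $M$ is nonempty, $M\le p^{|M|}=p$.

For the second claim, view an expanded polynomial as the family of the variable sets of its monomials. Map the variables of a set $X$ to 1 and all others to 0. The value is 1 if some member is included in $X$, and 0 otherwise. Therefore

$$\text{polynomials equal over }\mathbb K\text{ have the same minimal members.}\tag{6}$$

This holds for every fully idempotent $\mathbb K$ and settles the absorptive case.

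Otherwise, choose $d=1+b\ne1$. Then $1+d=d$, so $d\ne0$. For $x\in X$, map $x$ to $d$, the rest of $X$ to 1, and all other variables to 0. The value is $d$ if some member contains $x$ and is included in $X$, and it is 0 or 1 otherwise. Hence polynomials equal over $\mathbb K$ have the same $x$-minimal members. □

## B Proofs for Section 3

Satisfiability of the formulas used in Section 3 is NP-hard, by the reduction of Tovey [1984]. From a 3-CNF formula, remove repeated literals, tautologies and, repeatedly, clauses with pure literals. Then give each occurrence its own variable, and link the copies of each old variable by a cycle of implications. The number of clauses grows linearly. ETH implies that, for some $\varepsilon>0$, 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{\varepsilon n})$ [Impagliazzo et al., 2001]. The same thus holds for our formulas.

Each vertex of the prologue before $c_0$ has exactly one outgoing edge, and none is reachable from $c_0$. The only edge into $A$ comes from $c_{n+2}$, and the only edge out of $A$ goes to $t$. So every derivation consists of the prologue, a nonempty sequence of hops, and the epilogue. By inspection of the outgoing edges, each hop is one of the following:

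- (a) a back edge;
- (b) the whole chain (4) or the whole chain (5);
- (c) a shortcut;
- (d) a walk made of route edges.

Each route is a simple path, and each route edge belongs to exactly one route.

**Proof of Lemma 3.** Suppose that $\varphi$ is satisfiable, and pick a true literal occurrence in each clause. Between prologue and epilogue, follow chain (4), the $n$ chosen routes and chain (5). No conflict has both of its occurrences chosen. So for each $j$ the support misses $e_j$ or $\ell_j$, and it does not include $J_j$.

Conversely, let $\delta$ be a derivation whose support $M$ includes no $J_j$. Then no hop of $\delta$ is a shortcut. Its first hop leaves $c_0$ and must be chain (4). Its last hop enters $c_{n+2}$ and must be chain (5). Hence $M\supseteq J_j\setminus\{e_j,\ell_j\}$ for all $j$, and so

$$\{e_j,\ell_j\}\not\subseteq M\quad\text{for all }j.\tag{7}$$

Assign each $u_j$ and each $w_j$ to the unique route that contains it. Assign $v_j$ to the early route of conflict $j$ if $e_j\in M$, and to the late route otherwise. Define *levels* as follows:

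- $c_i$ has level $2i$;
- a vertex assigned to a route of clause $i$ has level $2i+1$;
- $\bar u_j$ has level 1, and $\bar w_j$ has level $2n+3$.

Call an edge of a route *stray* if it touches a vertex $v_j$ assigned to another route. We claim that every stray edge used by $\delta$ lowers the level. Let the early and late occurrences of conflict $j$ lie in clauses $i<i'$.

*Case $e_j\in M$.* The vertex $v_j$ has level $2i+1$, and the stray edges at it belong to the late route. The edge $v_j\to w_j$ is unused by (7). The other one enters $v_j$ from $c_{i'}$ or from some $w_{j'}$ of the late route. Its tail has level at least $2i'>2i+1$.

*Case $e_j\notin M$.* The vertex $v_j$ has level $2i'+1$, and the stray edges at it belong to the early route. The edge $u_j\to v_j$ is unused. The other one leads from $v_j$ to $c_{i+1}$ or to some $u_{j'}$ of the early route. Its head has level at most $2i+2<2i'+1$.

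This proves the claim. Back edges also lower the level, and every other edge in a hop of $\delta$ raises it by at most one.

Fix a clause $i$. The hops of $\delta$ lead from level 0 to level $2n+4$, so they visit $c_{i+1}$. Before the first such visit, all their vertices have level at most $2i+1$. The last of these vertices with level at most $2i$ must be $c_i$. Between these two visits all vertices have level $2i+1$, so this part of $\delta$ consists of route edges that are not stray. Consecutive edges in it share a vertex assigned to a single route, so they all belong to the same route. Thus $\delta$ traverses a whole route of clause $i$.

Choose such a route for every clause. If two of the chosen occurrences formed a conflict $j$, then $e_j,\ell_j\in M$, contradicting (7). The chosen literals are therefore consistent, and they satisfy $\varphi$. □

**Proof of Lemma 4.** There are $O(n)$ hops of types (a)–(c). Routes of different propositional variables share only junctions. So a hop of type (d) stays within the at most three routes of one variable, each of which has at most five edges. This gives a bounded number of supports per variable, and $H$ has $O(n)$ monomials.

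Take a conflict $j$ and a hop $h$ starting at $c_i$. Form the derivation consisting of the prologue, shortcut $j$, back edges down to $c_i$, the hop $h$, back edges down to $c_0$, shortcut $j$ again, and the epilogue. The labels of the back edges occur in the prologue. So the support of this derivation is the union of $J_j$ and the support of $h$. Hence $J\times H$ is at most the provenance.

Now let $\varphi$ be unsatisfiable. Consider a derivation with support $M$ whose hops have supports $H_1,\dots,H_b$, where $b\ge1$. By Lemma 3, $M$ includes some $J_j$. This set contains the labels of the prologue and the epilogue. Therefore

$$M=J_j\times H_1\times\dots\times H_b\le J\times H^b=J\times H.$$

Summing over all $M$ gives the reverse inequality. □

**Proof of Theorem 1.** The instance for $\varphi$ is built in polynomial time and has the stated form. It is satisfiable because it has no negative inclusions. By Lemma 4, there is a constant $c$ such that $N\le cn^2$ whenever $\varphi$ is unsatisfiable.

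Run the assumed algorithm for the time that its bound allows when $N\le cn^2$. If it does not stop, $\varphi$ is satisfiable. Otherwise it returns an expanded polynomial $p$. By (6), every monomial of $p$ includes some $J_j$ iff every support does. By Lemma 3, this holds iff $\varphi$ is unsatisfiable, and we can check it by scanning $p$.

In case 1 this decides satisfiability in polynomial time. In case 2, since $|\mathcal O|=O(n)$, it does so in time $O(2^{\varepsilon n})$ for any chosen $\varepsilon>0$, contradicting ETH. □

**Proof of Corollary 1.** By the remark after the proof of Lemma 1, the justifications of $A_0\sqsubseteq A$ in $\mathcal O_\varphi$ are the minimal supports with the variables of the assertion removed.

Each $J_j$ is minimal. Indeed, a derivation with support inside $J_j$ cannot use the edge $\bar u_k\to c_1$, or any $e_{j'}$ with $j'\ne j$. Its first hop is thus shortcut $j$, and its support is $J_j$.

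By Lemma 3, the list $J_1,\dots,J_k$ is complete iff $\varphi$ is unsatisfiable. This gives coNP-hardness. For membership, incompleteness is witnessed by a set of axioms that entails the subsumption and includes no listed justification. Finally, an output-polynomial listing algorithm, run for the time allowed for $k$ outputs, would decide completeness in polynomial time. □

**Proof of Corollary 2.** Let $\mathbb K$ be absorptive. The derivation defining $J_j$ uses each variable once, so $J_j$ is itself an entailed monomial. If $\varphi$ is unsatisfiable, every entailed monomial is divisible by some $J_j$, and hence is at most $J_j$. So the provenance equals $J$, and $N\le k$. The argument for (6) uses only the values 0 and 1 and still applies. The proof of Theorem 1 now goes through unchanged.

As a Boolean function, $J$ has an OBDD of size $O(n)$. It first tests the labels of the prologue and the epilogue. Then, for $j=1,\dots,k$, it tests the label of the edge entering $\bar u_j$, the labels $e_j$ and $\ell_j$, and the label of the edge leaving $\bar w_j$. Between these rounds it only remembers whether the current vertex of each of the two chains has been reached.

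Run the assumed compiler for the time allowed for an OBDD of this size. If it does not stop, $\varphi$ is satisfiable. Otherwise, count the models of its output and of $J$ over the same variables. This takes polynomial time for d-DNNFs and OBDDs [Darwiche and Marquis, 2002]. Since $J$ implies the provenance, the counts agree iff the two functions coincide. By Lemma 3, this holds iff $\varphi$ is unsatisfiable. □

## C Proofs for Section 4

The definition of $\Gamma_F$ gives the following correspondence.

> (∗) A set $Y$ is the set of inner vertices of an $s$–$t$ walk in $\Gamma_F$ iff $Y=X\cap\Pi$ for a support $X\subseteq F\cup\Pi$.

We also use two immediate facts. A closed set containing $g$ includes a $g$-prime set. If $E$ is an ear of a closed set $Y$, then $Y\cup E$ is closed.

**Proof of Lemma 5.** Work in the subgraph of $\Gamma_F$ on $\Pi\setminus Y$. Call a simple path $g_1,\dots,g_i$ *tight* if $g_1$ is its only entry, none of $g_1,\dots,g_{i-1}$ is an exit, and there is no arc $g_b\to g_{b'}$ with $b'>b+1$.

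A shortest entry–exit path inside an ear is tight, and it covers the ear by minimality. Conversely, consider a tight path that ends in an exit. Any simple entry–exit path on its vertices starts at $g_1$, ends at $g_i$, and advances by at most one position per step, so it is the same path. Ears thus correspond bijectively to tight paths that end in an exit.

To test whether a tight path $g_1,\dots,g_i$ extends to such a path, delete all entries, the vertices $g_1,\dots,g_{i-1}$, and the out-neighbours of $g_1,\dots,g_{i-1}$, but keep $g_i$. Any tight extension continues in the remaining graph. Conversely, a shortest path from $g_i$ to an exit in that graph gives a tight extension. So one reachability test suffices. Backtracking over the extendable tight paths lists the ears with polynomial delay. □

**Proof of Lemma 6.** *Item 1.* Let $Y$ be $g$-prime. By (∗), some support inside $F\cup Y$ contains $g$. Choose a $g$-minimal support $X$ inside it. By (∗) again, there is an $s$–$t$ walk through $g$ within $X\cap\Pi\subseteq Y$, so $X\cap\Pi=Y$. Distinct prime sets thus give distinct essential supports, and there are at most $N$ prime sets.

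Now let $E$ be an ear of a closed set $Y$. Pick $g\in E$ and a $g$-prime set $Y'\subseteq Y\cup E$. On an $s$–$t$ walk through $g$ within $Y'$, take a maximal stretch of vertices of $E$. It leads from an entry to an exit, so it covers $E$ by minimality. Hence $Y'\setminus Y=E$, and distinct ears give distinct prime sets.

*Item 2.* Let $Y$ be $g$-prime, and let $Y_0$ be the union of its closed proper subsets. None of them contains $g$, so $Y_0$ is closed and $g\notin Y_0$. On an $s$–$t$ walk through $g$ within $Y$, take a maximal stretch in $Y\setminus Y_0$ that contains $g$. Let $E$ be its vertex set. The stretch is preceded by some $h_1\in Y_0\cup\{s\}$ and followed by some $h_2\in Y_0\cup\{t\}$.

Choose an $h_i$-prime set $Y_i\subseteq Y_0$, or put $Y_i=\emptyset$ if $h_i\in\{s,t\}$. There is an $s$–$t$ walk through $g$ within $Y_1\cup Y_2\cup E$, so this set equals $Y$. Since $E$ is disjoint from $Y_0$, it follows that $Y_1\cup Y_2=Y_0$.

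The set $E$ includes an ear $E'$ of $Y_0$. Then $Y_0\cup E'$ is a closed subset of $Y$ that is not included in $Y_0$. By the definition of $Y_0$, it equals $Y$. Hence $E=E'$ is an ear.

*Item 3.* Let $X$ be $x$-minimal, and let $\delta$ be a derivation with support $X$. Fix a step of $\delta$ whose label contains $x$. Let $h_1$ be the last private edge at or before this step, or $s$ if there is none. Let $h_2$ be the first private edge at or after it, or $t$ if there is none.

The set $X\cap\Pi$ is closed by (∗). Choose an $h_i$-prime subset $Y_i$ of it, or put $Y_i=\emptyset$ if $h_i\in\{s,t\}$. Walk from $s$ to $h_1$ in $G[F\cup Y_1]$, follow $\delta$ from $h_1$ to $h_2$, and continue to $t$ in $G[F\cup Y_2]$. The support of this derivation contains $x$ and is included in $F\cup Y_1\cup Y_2\subseteq X$. By $x$-minimality, $X=F\cup Y_1\cup Y_2$. □

**Proof of Theorem 2.** The tests in Lines 10 and 13 take polynomial time. A set $X$ is a minimal support iff $G[X]$ has a derivation and this fails after removing any one variable. It is $x$-minimal iff the same holds for derivations through an edge whose label contains $x$. Primality is tested in the same way in $\Gamma_F$. All of these are reachability tests.

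By Line 13, only essential supports are returned. By Lemma 2, it remains to show that each essential support $X$ is found in the context $F=X\setminus\Pi$, and to bound the time spent on each context.

Suppose that $\mathbb K$ is absorptive. Line 4 lists the minimal sets $Y$ within which $\Gamma_F$ has an $s$–$t$ walk. By (∗), $X\cap\Pi$ is one of them when $X$ is a minimal support with $X\setminus\Pi=F$. Conversely, for any context $F$ and each listed $Y$, the set $F\cup Y$ includes a minimal support, whose private part must be $Y$. So at most $N$ sets are listed, with polynomial delay by Lemma 5.

Suppose that $\mathbb K$ is not absorptive. By Lemma 6(2) and induction on size, $L$ eventually consists of $\emptyset$ and all prime sets. By Lemma 6(3), every essential support is then found. By Lemma 6(1), at most $(N+1)^2$ pairs are processed, each with at most $N$ ears. With Lemma 5, each context costs $(N+1)^3\sigma^{O(1)}$.

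There are at most $2^r\sigma$ contexts, which gives the bound. □

**Proof of Corollary 3.** The first claim follows from Theorem 2.

For the second, fix $\varepsilon>0$. Pad $\mathcal O_\varphi$ with concept inclusions over fresh names until $\sigma\ge2^{\varepsilon n}$. The provenance is unchanged, and $r=O(n)$ is at most $f(\sigma)$ for all large $n$. As in the proof of Theorem 1, an algorithm with running time $(\sigma+N)^{O(1)}$ would decide $\varphi$ in time $2^{O(\varepsilon n)}$, with a constant in the exponent that is independent of $\varepsilon$. For small $\varepsilon$, this contradicts ETH. □
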